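# A Short Proof of Sample Efficient Toeplitz Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eldar, Li, Musco and Musco showed that a $d\times d$ Toeplitz covariance matrix of approximate rank $k$ can be estimated in spectral norm from $\widetilde O(k+1/\varepsilon^2)$ Gaussian vectors, reading $\widetilde O(k^2)$ entries of each. We give a short, self-contained proof of this theorem, for the same algorithm and with no loss in any parameter, logarithmic factors included.

The original proof finds a sparse Fourier approximation of the sample covariance through two column subset selection theorems, projection-cost preserving sketches and a conditioning argument. We replace these with one expectation, taken over a random set of frequencies. The remaining steps use an explicit polynomial and scalar tail bounds.

## 1 Introduction

The covariance matrix $T$ of a stationary signal observed at $d$ equally spaced points is Toeplitz. An algorithm that estimates $T$ from independent copies of the signal has three natural costs.

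1. **Vector sample complexity (VSC):** the number of copies drawn.
2. **Entry sample complexity (ESC):** the number of coordinates read in each copy.
3. **Total sample complexity (TSC):** the product of the two.

The main theorem of Eldar, Li, Musco and Musco [ELMM20, Thm. 2.10] says that for $T$ close to rank $k$, all three costs can be polynomial in $k$, $\log d$ and the inverse accuracy. This paper proves that theorem from textbook facts.

### 1.1 Our contributions in brief

We keep the estimator of [ELMM20] and the outline of its analysis. The sample covariance $B$ is close to a matrix built from $O(k)$ frequencies. Such a matrix can be fitted from few entries of $B$, and averaging its diagonals estimates $T$. Table 1 shows how the steps change.

| Step | Tools in [ELMM20] | Tools here |
|---|---|---|
| Select $O(k)$ frequencies | Frobenius and spectral column subset selection [GS12, CEM+15] | One determinant identity |
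| Pass from $T$ to $B$ | Projection-cost preserving sketches in both norms [CEM+15] | The formula for $\mathbb E B^2$ |
| Move the frequencies to a grid | Regularization, a pseudoinverse bound, a perturbation lemma | Rounding before selecting |
| Bound leverage scores near the endpoints | A result of [CKPS16] | A truncated geometric series |
| Sample coordinates | Matrix Chernoff bound | A scalar lower tail and a net |
| Average the diagonals | A net, a derivative bound, Hanson–Wright | Eigenvalues of a circulant |

*Table 1: The two proofs. The first three rows, which are Lemmas 5.3–5.6 of [ELMM20] and the theorems they cite, become our Section 5.1.*

The main simplification is in the first three rows. Suppose $P$ is a random orthogonal projection independent of $B$. Then
$$\mathbb E\|(I-P)B\|_F^2=\operatorname{tr}\big(\mathbb E[I-P]\;\mathbb E[B^2]\big).\tag{1}$$
If $P$ projects onto frequencies chosen with determinantal probabilities, both matrices on the right have closed forms. The error bound of the theorem follows directly, with no need to control the spectral norm of a residual.

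### 1.2 Comparison to prior work

We know of no other proof of the theorem with these sample complexities. Kapralov et al. [KLM+23] obtain near-optimal Toeplitz low-rank approximations when the entries of $T$ itself can be queried. Musco and Sheth [MS24] build on this to give a sublinear time covariance estimator with a Frobenius norm guarantee, using $\widetilde O(k^4/\varepsilon^2)$ vectors. These results are stronger in other respects, but their proofs are much longer and they do not give the sample bounds considered here.

## 2 Discussion of Results

**Problem 2.1.** Let $T\in\mathbb R^{d\times d}$ be an unknown positive semidefinite (PSD) Toeplitz matrix. Estimate $T$ in spectral norm by reading entries of independent vectors $x^{(1)},\dots,x^{(n)}\sim\mathcal N(0,T)$.

Throughout, $d\ge2$, $T\ne0$, $1\le k\le d$ and $\varepsilon\in(0,1]$. We write $T_k$ for a best rank-$k$ approximation of $T$.

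### 2.1 What is known

In its full form, [ELMM20, Thm. 2.10] gives, with probability $19/20$, an estimate with error
$$O\left(\sqrt{\|T-T_k\|_2\operatorname{tr}T+\frac{\operatorname{tr}(T-T_k)\operatorname{tr}T}{k}}+\varepsilon\|T\|_2\right).$$
The VSC is $O(k+\log d\,\log(d/\varepsilon)/\varepsilon^2)$ and the ESC is $O(k^2\log(2k)\log(d/\varepsilon))$.

### 2.2 What is new

Our contribution is the proof of the following statement. Put
$$\rho=\sqrt{\frac{\operatorname{tr}(T-T_k)\operatorname{tr}T}{k}}+\varepsilon\|T\|_2 .$$

**Theorem 2.2 (Main theorem).** *Given $O(k+\log^2 d/\varepsilon^2)$ vectors, with probability at least $19/20$, Algorithm 1 reads $O(k^2\log(2k)\log(d/\varepsilon))$ entries of each and returns $\bar T$ with $\|T-\bar T\|_2=O(\rho)$.*

This implies the statement in Section 2.1. The two small gains are incidental. For example, the term $\|T-T_k\|_2\operatorname{tr}T$ can also be removed from the original bound by doubling $k$.

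Our treatment of diagonal averaging works for every ruler at no extra cost, so we also recover the ruler upper bounds [ELMM20, Thms. 2.4, 2.6, 2.8, 4.3, 4.4]. We do not revisit the lower bounds of that paper or its analysis of Prony's method.

### 2.3 Related work

We prove every lemma we use, but several rest on known ideas.

Lemma 5.1 is a known formula for determinantal point processes [MDK20], [DKM20, Lem. 5]. The latter paper applies it to column subset selection, in the line of work on volume sampling [DRVW06, GS12]. What we add is its use in (1), with frequencies that have already been rounded.

The translation argument in Lemma 5.3 is the one in [ELMM20], which follows [AKM+19]; see also [BE06]. In the second half of that lemma, averaging over step sizes comes from [CKPS16]. Multiplying bounded polynomials with one prescribed zero is a device of Halász, used by Kós [Kós08]. Sharper inequalities are known in continuous time [Kós08, Erd17]. We need only a polynomial bound, which permits a very simple factor.

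The net argument in Lemma 5.4 is standard, and the closing triangle inequalities are a shortened form of those in [ELMM20]. Circulant extensions appear in this subject in [CRZ13, KR17]. Up to constants, the full ruler case of Theorem 4.1 is already in [KR17].

### 2.4 Open questions

Eldar et al. ask whether the dependence on $k$ can be made linear. We do not settle this. In our ESC bound, the second factor of $k$ comes only from the union bound in Lemma 5.4.

## 3 Notation and Preliminaries

**Matrices.** Let $[d]=\{1,\dots,d\}$. We write $T_R$ for the principal submatrix on $R\subseteq[d]$, and $\preceq$ for the Loewner order. The sample covariance is $B=\frac1n\sum_\ell x^{(\ell)}x^{(\ell)\top}$. The map $\operatorname{avg}$ replaces entry $(j,l)$ of a matrix by the mean of all entries with the same value of $|j-l|$. It is an orthogonal projection for the Frobenius inner product. Logarithms are natural and implied constants are absolute.

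**Frequencies.** The frequency vector of $f\in[0,1]$ is $F(f)=(e^{-2\pi i f(j-1)})_{j\in[d]}$. For a list $M$ of frequencies, $F_M$ has columns $F(f)$, $f\in M$. For $\alpha\in(0,1)$, the grid is $N=\{0,\alpha,2\alpha,\dots\}\cap[0,1]$.

### 3.1 Fourier analytic tools

We recall a classical decomposition with its usual proof.

**Fact 3.1 (Carathéodory–Fejér).** *We can write $T=A_0A_0^*$, where $A_0$ has columns $\sqrt{w_l}\,F(f_l)$, $l\in[d]$, with $w_l\ge0$.*

*Proof.* Choose $u_1,\dots,u_d\in\mathbb C^d$ with $T_{j,h}=u_h^*u_j$. The lists $u_1,\dots,u_{d-1}$ and $u_2,\dots,u_d$ have the same Gram matrix, so some unitary $U$ satisfies $Uu_j=u_{j+1}$ for $j<d$. Let $U$ have eigenvalues $e^{-2\pi i f_l}$, and let $c_l$ be the coordinates of $u_1$ in an orthonormal eigenbasis. Then $T_{j,h}=\sum_l|c_l|^2e^{-2\pi i f_l(j-h)}$. ∎

### 3.2 Probabilistic tools

We use three textbook facts.

- If $z\sim\mathcal N(0,1)$ and $|\theta|\le1/4$, then $\mathbb Ee^{\theta(z^2-1)}=e^{-\theta}(1-2\theta)^{-1/2}\le e^{2\theta^2}$.
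- The unit sphere of $\mathbb R^D$ contains a $\delta$-net with at most $(1+2/\delta)^D$ points.
- If $x\sim\mathcal N(0,T)$, then $\mathbb E\,\|x\|_2^2\,xx^\top=2T^2+(\operatorname{tr}T)T$.

Expanding $B^2$ and applying the third fact gives
$$\mathbb EB^2=\Big(1+\frac1n\Big)T^2+\frac{\operatorname{tr}T}{n}\,T.\tag{2}$$

## 4 Covariance Estimation by Ruler

A set $R\subseteq[d]$ is a *ruler* if $R_t=\{(j,l)\in R^2:|j-l|=t\}$ is nonempty for all $0\le t<d$. Put $\Delta(R)=\sum_{t}1/|R_t|$. The ruler estimator $\tilde T$ is the symmetric Toeplitz matrix whose $t$-th diagonal is the mean of $B$ over $R_t$.

**Theorem 4.1.** *Let $\kappa=\min\Big(1,\dfrac{\varepsilon^2\|T\|_2^2}{\Delta(R)\|T_R\|_2^2}\Big)$. Then*
$$\Pr\big[\|T-\tilde T\|_2>\varepsilon\|T\|_2\big]\le2d\,e^{-n\kappa/32}.$$

*Proof.* Let $e_t$ be the value on the $t$-th diagonal of $\tilde T-T$. This matrix is a principal submatrix of the symmetric circulant with first row $(e_0,\dots,e_{d-1},e_{d-1},\dots,e_1)$. So its norm is at most the largest modulus among the circulant's eigenvalues,
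$$\Lambda_h=e_0+2\sum_{t=1}^{d-1}e_t\cos\frac{2\pi ht}{2d-1},\qquad 0\le h<d.$$
Fix $h$. Then $\Lambda_h=\operatorname{tr}(H(B_R-T_R))$ for a real symmetric $H$ whose entries on $R_t$ have modulus at most $2/|R_t|$. Hence the eigenvalues $\mu_j$ of $T_R^{1/2}HT_R^{1/2}$ satisfy $\sum_j\mu_j^2\le\sigma^2$, where $\sigma=2\sqrt{\Delta(R)}\,\|T_R\|_2$.

By rotation invariance, $n\Lambda_h$ is distributed as $\sum_{\ell=1}^n\sum_j\mu_j(z_{\ell j}^2-1)$ with independent standard normal $z_{\ell j}$. For $0<u\le1$, Markov's inequality applied to $\exp(\pm un\Lambda_h/(4\sigma))$ gives
$$\Pr[|\Lambda_h|>u\sigma]\le2e^{nu^2/8-nu^2/4}=2e^{-nu^2/8}.$$
Take $u=\sqrt\kappa/2$, so that $u\sigma\le\varepsilon\|T\|_2$, and sum over $h$. ∎

### 4.1 Applications of the general bound

For $R=[d]$ we have $\tilde T=\operatorname{avg}(B)$ and $\Delta(R)\le1+\log d$. Thus
$$\Pr\big[\|T-\operatorname{avg}(B)\|_2>\varepsilon\|T\|_2\big]\le\frac1{100}\quad\text{if}\quad n\ge n_0:=\frac{32(1+\log d)\log(200d)}{\varepsilon^2}.\tag{3}$$
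The main theorem needs only this case. Sparse rulers are treated in Appendix A.

## 5 Covariance Estimation by Sparse Fourier Transform

Fix a grid spacing $0<\alpha\le\varepsilon/d^2$.

### 5.1 Existence of a frequency based approximation

For a matrix $A$ and a set $J$ of column indices, let $A_J$ be the corresponding submatrix and $P_J$ the orthogonal projection onto its range. The empty determinant is $1$.

**Lemma 5.1 (Expected projection).** *Let $A$ be a complex matrix and $\lambda>0$. Draw $J$, of any size, with probability proportional to $\det(A_J^*A_J/\lambda)$. Then*
$$\mathbb E[I-P_J]=\lambda(AA^*+\lambda I)^{-1}.$$

*Proof.* Rescale so that $\lambda=1$. Expansion in principal minors gives
$$Z:=\det(I+AA^*)=\det(I+A^*A)=\sum_J\det(A_J^*A_J).$$
Append a column $y$ to $A$. The left side increases by $Z\cdot y^*(I+AA^*)^{-1}y$, by the rank-one update formula. The right side increases by $\sum_J\det(A_J^*A_J)\cdot y^*(I-P_J)y$, because volume is base times height. Divide by $Z$ and note that $y$ is arbitrary. ∎

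**Lemma 5.2 (Random frequencies approximate $B$).** *Let $n\ge k$. There is a random set $M\subseteq N$, independent of $B$, such that the orthogonal projection $P$ onto the range of $F_M$ satisfies*
$$\mathbb E|M|\le2k\qquad\text{and}\qquad\mathbb E\|B-PBP\|_F^2=O(\rho^2).$$

*Proof.* Take $A_0$ from Fact 3.1 and round each frequency down to $N$. Call the resulting matrix $A$, and put $K=AA^*$. Every entry moves by at most $2\pi d\alpha$ times its modulus, so
$$\|A-A_0\|_F^2\le\eta:=(2\pi d\alpha)^2\operatorname{tr}T.$$
Set $\lambda=2\operatorname{tr}(T-T_k)/k+2\eta$. Since $d\alpha\operatorname{tr}T\le\varepsilon\|T\|_2$, we have $\lambda\operatorname{tr}T=O(\rho^2)$.

We compare $K$ and $T$ in two ways. First, $\|A_0^*y\|_2^2\le2\|A^*y\|_2^2+2\eta\|y\|_2^2$ for all $y$. Thus $T+\lambda I\preceq2(K+\lambda I)$, and inverting gives
$$(K+\lambda I)^{-1}\preceq2(T+\lambda I)^{-1}.\tag{4}$$
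Second,
$$\operatorname{tr}(K-K_k)=\|A-A_k\|_F^2\le\|A-(A_0)_k\|_F^2\le2\eta+2\operatorname{tr}(T-T_k)\le k\lambda.$$
So for both $H=K$ and $H=T$, separating the top $k$ eigenvalues gives
$$\operatorname{tr}\big(H(H+\lambda I)^{-1}\big)\le k+\operatorname{tr}(H-H_k)/\lambda\le2k.\tag{5}$$

Draw $J$ as in Lemma 5.1, independently of $B$, and let $M$ be the frequencies of the chosen columns. These columns are linearly independent with probability one, so $P=P_J$ and $|M|=\operatorname{tr}P$. Lemma 5.1 says that $\mathbb EP=K(K+\lambda I)^{-1}$, so (5) gives $\mathbb E|M|\le2k$.

By independence, Lemma 5.1, (2), (4) and (5),
$$\begin{aligned}\mathbb E\|(I-P)B\|_F^2&=\operatorname{tr}\big(\mathbb E[I-P]\,\mathbb E[B^2]\big)\\&\le2\lambda\operatorname{tr}\Big((T+\lambda I)^{-1}\Big(2T^2+\frac{\operatorname{tr}T}nT\Big)\Big)\\&\le2\lambda\Big(2\operatorname{tr}T+\frac{2k}n\operatorname{tr}T\Big)\le8\lambda\operatorname{tr}T.\end{aligned}$$
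Finally, $B-PBP=(I-P)B+PB(I-P)$ has Frobenius norm at most $2\|(I-P)B\|_F$. ∎

### 5.2 Sampling Fourier sparse vectors

We first bound the share of a Fourier sparse vector's energy that one coordinate can carry.

**Lemma 5.3 (Leverage bound).** *Let $s\ge2$ and let $y\in\mathbb C^d$ be a linear combination of $s$ frequency vectors. Then $|y_j|^2\le\tau_j\|y\|_2^2$ for all $j\in[d]$, where*
$$\tau_j=\min\Big(\frac{s}{\min(j,d+1-j)},\ \frac{32s^6}{d}\Big).$$
*Moreover, $\sum_j\tau_j=O(s\log s)$.*

*Proof.* For the sum,
$$\sum_j\tau_j\le2\int_0^d\min\Big(\frac st,\frac{32s^6}d\Big)dt=2s\big(1+\log(32s^5)\big).\tag{6}$$
Write $y_t=\sum_{l=1}^sc_l\omega_l^t$ with $|\omega_l|=1$. Reversing the coordinates preserves this form, so assume $j\le(d+1)/2$.

*First bound.* Let $V\subseteq\mathbb C^j$ be the span of the vectors $(\omega_l^t)_{t\in[j]}$. The orthogonal projection $\Pi$ onto $V$ has trace at most $s$, so $\Pi_{h,h}\le s/j$ for some $h\in[j]$. By Cauchy–Schwarz, $|v_h|^2\le\Pi_{h,h}\|v\|_2^2$ for all $v\in V$. Apply this to the translate $v_t=y_{t+j-h}$, which lies in $V$ and uses only coordinates of $y$ in $[d]$. We get $|y_j|^2\le(s/j)\|y\|_2^2$.

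*Second bound.* Put $r=1-1/s$ and
$$g(z)=(1-z)\,\frac{1-(rz)^{s^2}}{1-rz}.$$
This is a polynomial of degree $s^2$ with $g(0)=1$ and $g(1)=0$. On the unit circle, $|1-rz|^2=(1-r)^2+r|1-z|^2$, and therefore
$$|g(z)|^{2s}\le r^{-s}(1+e^{-s})^{2s}\le4\cdot2=8.$$
Let $Q=\lfloor d/(2s^3)\rfloor$. If $Q=0$, then $32s^6/d\ge1$ and there is nothing to prove. Otherwise, for $q\in[Q]$ consider
$$\prod_{l=1}^sg(z/\omega_l^q)=1+\sum_{t=1}^{s^3}b_tz^t.$$
Parseval's identity gives $\sum_t|b_t|^2\le8$. The polynomial vanishes at every $\omega_l^q$, so $y_j=-\sum_tb_ty_{j+tq}$, with all indices in $[d]$. Hence
$$|y_j|^2\le8\sum_{t=1}^{s^3}|y_{j+tq}|^2.$$
Sum over $q\in[Q]$. For each fixed $t$ the indices $j+tq$ are distinct, so $Q|y_j|^2\le8s^3\|y\|_2^2$. Since $Q\ge d/(4s^3)$, the bound follows. ∎

Now fix an integer $m\ge1$, take $s=2m$ in the definition of $\tau_j$, and choose any probabilities with
$$\min(1,L\tau_j)\le p_j\le1,\qquad L=48m\log(1/\alpha).\tag{7}$$
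A *sampling matrix* is a diagonal matrix $S$ with independent entries, where $S_{j,j}=p_j^{-1/2}$ with probability $p_j$ and $S_{j,j}=0$ otherwise. We need only that $S$ does not shrink sparse vectors much.

**Lemma 5.4 (One-sided embedding).** *With probability at least $1-1/200$, we have $\|Sy\|_2\ge\|y\|_2/4$ for every $y$ spanned by at most $2m$ vectors $F(f)$ with $f\in N$.*

*Proof.* Fix one such $y$ of unit norm, and put $Z_j=L\,S_{j,j}^2|y_j|^2$. If $p_j<1$, then $Z_j\in[0,1]$ by Lemma 5.3. As $e^{-z}\le1-0.6z$ on $[0,1]$, we get $\mathbb Ee^{-Z_j}\le e^{-0.6L|y_j|^2}$. This also holds when $p_j=1$, since then $Z_j=L|y_j|^2$. By Markov's inequality,
$$\Pr[\|Sy\|_2\le1/2]\le e^{L/4-0.6L}\le e^{-L/3}=\alpha^{16m}.$$
The vectors in the statement lie in at most $(2/\alpha)^{2m}$ spans, each of real dimension at most $4m$. Take a $1/(4\sqrt d)$-net of the unit sphere of each. Since $\alpha\le1/d^2\le1/4$, the number of net points is at most
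$$(2/\alpha)^{2m}(9\sqrt d)^{4m}=(162d/\alpha)^{2m}\le\alpha^{-12m}.$$
Except with probability $\alpha^{4m}<1/200$, all of them satisfy $\|Sy\|_2>1/2$. Also $\|S\|_2\le\sqrt d$, because every $p_j\ge1/d$. Moving from a net point to a nearby unit vector therefore loses at most $1/4$. ∎

### 5.3 Computing the approximation

The following is Algorithm 3 of [ELMM20], with its exhaustive search written as one minimization.

> **Algorithm 1.** Parameters: $m$, $\alpha$, and probabilities $p_j$ satisfying (7).
>
> 1. Draw independent sampling matrices $S_1,S_2$. In each $x^{(\ell)}$, read the coordinates at which $S_1$ or $S_2$ is nonzero. These determine $S_1BS_2$.
> 2. Among all matrices $\hat B=F_{\hat M}WF_{\hat M}^*$ with $\hat M\in N^m$ and $W\in\mathbb C^{m\times m}$, choose one minimizing $\|S_1(\hat B-B)S_2\|_F$.
> 3. Return $\bar T=\operatorname{avg}(\hat B)$.

If a real output is wanted, taking the real part of $\bar T$ does not increase the error.

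**Theorem 2.2 (Main theorem, full statement).** *Let $m\ge200k$, $\alpha\le\varepsilon/d^2$ and $n\ge\max(k,n_0)$. With probability at least $19/20$, Algorithm 1 reads at most $200\sum_jp_j$ entries per vector and returns $\bar T$ with $\|T-\bar T\|_2=O(\rho)$. For $m=200k$, $\alpha=\varepsilon/d^2$ and $p_j=\min(1,L\tau_j)$, this number of entries is $O(k^2\log(2k)\log(d/\varepsilon))$.*

*Proof.* Take $M$ and $P$ from Lemma 5.2, independently of $S_1,S_2$, and let $Y=B-PBP$. The matrices $S_1,S_2,Y$ are independent and $\mathbb ES_1^2=\mathbb ES_2^2=I$, so
$$\mathbb E\|S_1YS_2\|_F^2=\mathbb E\|Y\|_F^2=O(\rho^2).$$
Each of the following events fails with probability at most $1/100$. For the first we use (3), for the second Lemma 5.4, and for the others Markov's inequality.

- (a) $\|T-\operatorname{avg}(B)\|_2\le\varepsilon\|T\|_2$.
- (b) Both $S_1$ and $S_2$ satisfy the conclusion of Lemma 5.4.
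- (c) $|M|\le m$.
- (d) $\|Y\|_F^2+\|S_1YS_2\|_F^2\le200\,\mathbb E\|Y\|_F^2$.
- (e) At most $200\sum_jp_j$ coordinates are read.

Assume all five hold, and put $D=\hat B-PBP$. By (c), $PBP$ is a candidate in Step 2, so
$$\|S_1DS_2\|_F\le\|S_1(\hat B-B)S_2\|_F+\|S_1YS_2\|_F\le2\|S_1YS_2\|_F.$$
The ranges of $D$ and $D^*$ lie in the span of the at most $2m$ columns of $F_M$ and $F_{\hat M}$. Applying (b) to the columns of $D$, and then to those of $D^*S_1$, gives
$$\|D\|_F\le4\|S_1D\|_F\le16\|S_1DS_2\|_F.$$
By (d), it follows that $\|\hat B-B\|_F\le\|Y\|_F+32\|S_1YS_2\|_F=O(\rho)$. Since $\operatorname{avg}$ does not increase the Frobenius norm, (a) gives
$$\|T-\bar T\|_2\le\|T-\operatorname{avg}(B)\|_2+\|B-\hat B\|_F=O(\rho).$$
The last claim of the theorem follows from (6). ∎

**The original parameters.** The theorem also covers the exact choices made in [ELMM20]. There, $m$ is a large constant multiple of $k$ and $\alpha=\varepsilon^2/(c_5d^{3.5})\le\varepsilon/d^2$. The probabilities are $p_j=\min(1,L'\tilde\tau_j)$, where $L'=\Theta(m\log(1/\alpha))$ has a sufficiently large leading constant and
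$$\tilde\tau_j=\min\Big(1,\frac s{\min(j,d+1-j)},\frac{cs^6\log^3(s+1)}d\Big),\qquad s=2m.$$
Since $\tilde\tau_j=\Omega(\min(1,\tau_j))$, condition (7) holds. An integral as in (6) gives $\sum_j\tilde\tau_j=O(s\log s)$. With $n=\Theta(k+n_0)$, the TSC is therefore
$$O\Big(k^3\log(2k)\log\frac d\varepsilon+\frac{k^2\log(2k)\log^2d\,\log(d/\varepsilon)}{\varepsilon^2}\Big),$$
which is within the bound of [ELMM20, Thm. 2.10].

## Conclusion

The error term in the theorem of Eldar et al. has a simple source. Up to the sampling error $\varepsilon\|T\|_2$, it is of order $\sqrt{\lambda\operatorname{tr}T}$, where $\lambda$ is a ridge parameter at which $T$ has effective dimension $O(k)$. Determinantal sampling attains this error with $O(k)$ frequencies, and the second moment of the sample covariance is enough to verify it.

## Appendix A. Additional Proofs: Ruler Based Methods

This appendix is not needed for the main theorem.

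Theorem 4.1 is [ELMM20, Thm. 4.3] with prefactor $2d$ in place of $Cd^2/\varepsilon$. We always have $\|T_R\|_2\le\|T\|_2$. The bounds $\Delta([d])\le1+\log d$ and $\Delta(R)\le d$ then give Theorems 2.4 and 2.6 of that paper.

Its Theorem 4.4 and the full form of its Theorem 2.8 concern $R=R'\cup R''$, where $R'=[b]$, $R''=\{q,2q,\dots,d\}$, and $d=bq$ for integers $b\ge q$.

**Lemma A.1.** *This ruler satisfies $\Delta(R)\le2q^2+q(1+\log d)$ and*
$$\|T_R\|_2\le\frac{2k}q\|T\|_2+2\min\Big(\|T-T_k\|_2,\ \frac{\|T-T_k\|_F}{\sqrt q}\Big).$$

*Proof.* Each multiple of $q$ in $(t,\min(t+b,d)]$ is at distance $t$ from a point of $R'$. So $|R_t|\ge\min(b/(2q),(d-t)/q)$, and summing the reciprocals bounds $\Delta(R)$.

Write $I_R$ for the coordinate projection onto $R$. Since $\|T_R\|_2=\|T^{1/2}I_RT^{1/2}\|_2$ and $I_R\preceq I_{R'}+I_{R''}$, we have $\|T_R\|_2\le\|T_{R'}\|_2+\|T_{R''}\|_2$.

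Each $X\in\{R',R''\}$ has $q$ disjoint translates in $[d]$, all with the same principal submatrix. Placing a top eigenvector of $T_X$ on each translate gives $q$ orthonormal vectors with Rayleigh quotient $\|T_X\|_2$. By Ky Fan's maximum principle, the sum of these quotients is at most the sum of the $q$ largest eigenvalues of $T$. Thus
$$q\|T_X\|_2\le k\|T\|_2+\min\big(q\|T-T_k\|_2,\ \sqrt q\,\|T-T_k\|_F\big).\qquad∎$$

Substituting the bound on $\Delta(R)$ into Theorem 4.1 gives [ELMM20, Thm. 4.4]. Substituting both bounds gives the full form of [ELMM20, Thm. 2.8].
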